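# Imprecise Continuous-Time Markov Chains: A Short Proof of the Ergodicity Theorem for Their Approximations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The lower expectations of an imprecise continuous-time Markov chain solve a non-linear differential equation, which is usually approximated by a product of Euler steps. Erreygers and De Bock (2017) proved that the chain is ergodic exactly when these products have a coefficient of ergodicity below one, and that one step fewer than the number of states is then enough. We give a short, self-contained proof of this theorem. It replaces the theory of reachability by the fact that a derivative vanishes at an interior extremum, together with the pigeonhole principle. We also give a short proof of the guarantees for their adaptive approximation method.

**Keywords:** imprecise continuous-time Markov chain; lower transition rate operator; ergodicity; coefficient of ergodicity; approximation method.

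## 1. Introduction

A Markov chain can only be used once its parameters have been fixed, and the available information often determines no more than bounds on them. Imprecise Markov chains work with such bounds directly, in discrete time (de Cooman et al., 2009) as well as in continuous time (Škulj, 2015; Krak et al., 2017). In continuous time, their lower expectations obey a non-linear differential equation. The chain is called ergodic if every solution of this equation tends to a constant function.

Erreygers and De Bock (2017, Theorem 8) showed that ergodicity holds precisely when the Euler approximations of the equation are strict contractions for the variation seminorm. Their proof rests on three earlier theorems: the characterisations of ergodicity by reachability of De Bock (2017) and of Hermans and de Cooman (2012), and the characterisation by the coefficient of ergodicity of Škulj and Hable (2013). A series of lemmas then translates between the continuous-time and discrete-time notions of reachability. Later studies of limit behaviour also work with reachability (Paul et al., 2023; De Bock et al., 2025).

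Our main contribution is a proof of the full theorem that needs none of these results. A function with values in $[0,1]$ keeps its values in $[0,1]$ along the exact flow and along an Euler step. A component that equals $0$ or $1$ part-way through either motion must therefore have velocity zero. This shows that a failure to contract, in continuous or in discrete time, always produces the same kind of witness, which we call a *pinned function*. Conversely, a pinned function prevents contraction in both settings.

Two ingredients have close precedents. Akian et al. (2015, Lemma 4.1 and Proposition 4.1) relate the non-constant fixed points of a game operator to invariant faces of the unit cube, and our Lemma 7 is a variant of their argument. The count in our Lemma 9 is the one that Charron-Bost et al. (2015, Lemma 6) use for products of rooted graphs with self-loops; Akian et al. (2023, Lemma 16 and Theorem 17) obtain a related contraction result for damped unichain games. What we add is a single obstruction for the flow and all its approximations, read off directly from a trajectory. No graphs, dominating matrices or prior results on limit behaviour are needed.

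The other main result of Erreygers and De Bock (2017), their Theorem 6, bounds the error and the number of iterations of an adaptive method. We reprove it as well, replacing the case analysis for the number of iterations by one decreasing integer.

All proofs are in the Appendix; that of the ergodicity theorem is Appendix B. The only facts we import are the well-posedness of a Lipschitz differential equation and the convergence of Euler's method, both stated in Section 3.

## 2. Mathematical preliminaries

### 2.1 Functions and norms

Let $\mathcal X$ be a finite non-empty state space and $\mathcal L$ the space of real functions on $\mathcal X$. Inequalities between functions are pointwise, real numbers are identified with constant functions, and $\mathbb I_x$ is the indicator of the state $x$. We write
$$\|f\|:=\max|f|,\qquad \|f\|_v:=\max f-\min f,\qquad \|f\|_c:=\|f\|_v/2,$$
and we let $\mathcal K:=\{f\in\mathcal L:0\le f\le1\}$ be the unit cube.

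### 2.2 Non-negatively homogeneous operators

We call $T\colon\mathcal L\to\mathcal L$ a *mean operator* if, for all $f,g\in\mathcal L$, $\mu\ge0$ and $\gamma\in\mathbb R$,

- **P1:** $f\le g$ implies $Tf\le Tg$;
- **P2:** $T(\mu f+\gamma)=\mu Tf+\gamma$.

Lower transition operators are the superadditive mean operators. Compositions and pointwise limits of mean operators are again mean operators. Applying P1 and P2 to $\min f\le f\le\max f$ and to $g-\|f-g\|\le f\le g+\|f-g\|$ gives

- **P3:** $\min f\le Tf\le\max f$;
- **P4:** $\|Tf-Tg\|\le\|f-g\|$.

In particular, $T$ is continuous and maps the compact set $\mathcal K$ into itself. Its *coefficient of ergodicity* (Škulj and Hable, 2013) is
$$\rho(T):=\max\{\|Tf\|_v:f\in\mathcal K\}\in[0,1].$$
Thus $\rho(T)=1$ if and only if $Tf$ takes both values $0$ and $1$ for some $f\in\mathcal K$. Rescaling a non-constant $f$ to $(f-\min f)/\|f\|_v\in\mathcal K$ shows that

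- **P5:** $\|Tf\|_v\le\rho(T)\|f\|_v$,

and for constant $f$ this is trivial.

**Definition 1.** A map $\underline Q\colon\mathcal L\to\mathcal L$ is a *lower transition rate operator* if, for all $f,g\in\mathcal L$, $\mu\ge0$, $\gamma\in\mathbb R$ and distinct $x,y\in\mathcal X$,

- **R1:** $\underline Q\gamma=0$;
- **R2:** $\underline Q(f+g)\ge\underline Qf+\underline Qg$;
- **R3:** $\underline Q(\mu f)=\mu\underline Qf$;
- **R4:** $[\underline Q\mathbb I_y](x)\ge0$.

Its norm is $\|\underline Q\|:=\sup\{\|\underline Qf\|:\|f\|=1\}$.

From now on, $\underline Q$ is such an operator. The following elementary facts are known (De Bock, 2017; Erreygers and De Bock, 2017), and we prove them for completeness.

**Proposition 2.** *The norm $\|\underline Q\|$ is finite, and for all $f,g\in\mathcal L$,*
$$\|\underline Qf\|\le\|\underline Q\|\,\|f\|_c\qquad\text{and}\qquad\|\underline Qf-\underline Qg\|\le\|\underline Q\|\,\|f-g\|.$$
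*If $\delta\ge0$ and $\delta\|\underline Q\|\le2$, then $I+\delta\underline Q$ is a mean operator.*

**Example 1.** Take $\mathcal X=\{0,1\}$ and bounds $0\le\underline q_x\le\overline q_x$ on the rate of leaving the state $x$. Then
$$[\underline Qf](x):=\min\big\{q\,\big(f(1-x)-f(x)\big):\underline q_x\le q\le\overline q_x\big\}$$
defines a lower transition rate operator.

## 3. Imprecise continuous-time Markov chains

Since $\underline Q$ is Lipschitz, for every $f\in\mathcal L$ the equation
$$\frac{\mathrm d}{\mathrm dt}\underline T_tf=\underline Q\,\underline T_tf,\qquad\underline T_0f=f,\tag{1}$$
has a unique solution on $[0,\infty)$. By uniqueness, $\underline T_{t+u}=\underline T_t\underline T_u$. Moreover, Euler's method converges:
$$\underline T_tf=\lim_{n\to\infty}\Big(I+\frac tn\underline Q\Big)^nf.\tag{2}$$
These are textbook facts about Lipschitz differential equations; for the present setting, see Škulj (2015) and De Bock (2017, Proposition 10). Krak et al. (2017) interpret $[\underline T_tf](x)$ as the lower expectation of $f$ at time $t$ for a chain that starts in $x$.

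For a sequence $s=(\delta_1,\dots,\delta_k)$ of step sizes, let
$$\Phi(s):=(I+\delta_k\underline Q)\cdots(I+\delta_1\underline Q),$$
the empty product being $I$. We call $s$ *admissible* if $\delta_i>0$ and $\delta_i\|\underline Q\|<2$ for every $i$. By Proposition 2 and Eqn. (2), every $\underline T_t$ is a mean operator, and so is $\Phi(s)$ for every admissible $s$.

## 4. Ergodicity

**Definition 3** (De Bock, 2017)**.** The operator $\underline Q$ is *ergodic* if, for every $f\in\mathcal L$, $\underline T_tf$ converges to a constant function as $t\to\infty$.

### 4.1 Ergodicity and pinned functions

For $g\in\mathcal K$, we collect the states where $g$ touches the boundary of $[0,1]$ in
$$E(g):=\{x\in\mathcal X:g(x)\in\{0,1\}\}.$$

**Definition 4.** A function $g\in\mathcal K$ is *pinned* if it takes both values $0$ and $1$, and $[\underline Qg](x)=0$ for all $x\in E(g)$.

Nothing is required of $\underline Qg$ outside $E(g)$. This is why a pinned function can be found after finitely many steps, without passing to a limit.

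**Theorem 5.** *For any lower transition rate operator $\underline Q$, the following are equivalent:*

1. *$\underline Q$ is ergodic;*
2. *there is no pinned function;*
3. *$\rho(\Phi(s))<1$ for every admissible sequence $s$ of length $k\ge|\mathcal X|-1$;*
4. *$\rho(\Phi(s))<1$ for at least one admissible sequence $s$, of any length.*

Theorem 8 of Erreygers and De Bock (2017) says that $\underline Q$ is ergodic if and only if, for some $n<|\mathcal X|$, the inequality $\rho(\Phi(s))<1$ holds for one admissible sequence of length at least $n$, and then for all of them. This follows from the equivalence of statements 1, 3 and 4, with $n=|\mathcal X|-1$.

**Example 2.** In Example 1, the only candidates for a pinned function are $\mathbb I_0$ and $\mathbb I_1$. We have $\underline Q\mathbb I_0=(-\overline q_0,\underline q_1)$ and $\underline Q\mathbb I_1=(\underline q_0,-\overline q_1)$. Hence $\underline Q$ is ergodic if and only if $\overline q_0+\underline q_1>0$ and $\underline q_0+\overline q_1>0$.

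### 4.2 Sharpness of the conditions

Neither the strict bound on the step sizes nor the length $|\mathcal X|-1$ can be relaxed.

**Example 3.** Set all rates in Example 1 equal to $1$. Then $\underline Q$ is ergodic and $\|\underline Q\|=2$. The operator $I+\underline Q$ swaps the two components of a function, so all its powers have coefficient of ergodicity $1$.

**Example 4.** Let $\mathcal X=\{1,\dots,N\}$ with $N\ge2$. Put $[\underline Qf](x):=f(x+1)-f(x)$ for $x<N$, and $[\underline Qf](N):=0$. A pinned function would pass each of the values $0$ and $1$ on to the state $N$, which is impossible, so $\underline Q$ is ergodic. If $s$ is admissible and has length at most $N-2$, however, then $\Phi(s)\mathbb I_N$ equals $0$ in the state $1$ and $1$ in the state $N$. Hence $\rho(\Phi(s))=1$.

## 5. The adaptive approximation method

Theorem 5 explains why it pays to adapt the step size: for an ergodic chain the variation of the iterates shrinks, which allows longer steps. The following procedure is Algorithm 2 of Erreygers and De Bock (2017).

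**Algorithm 1.** The input is $f\in\mathcal L$, a time $t\ge0$, a tolerance $\epsilon>0$ and an integer $m\ge1$. If $\|\underline Q\|=0$, return $f$. Otherwise, start from $g:=f$ and $\Delta:=t$, and repeat the following *block* while $\Delta>0$ and $\|g\|_c>0$.

1. Let $d:=\min\{\Delta,\ 2/\|\underline Q\|,\ \epsilon/(t\|\underline Q\|^2\|g\|_c)\}$.
2. If $md>\Delta$, let $k:=\lceil\Delta/d\rceil$ and $\delta:=\Delta/k$. Otherwise, let $k:=m$ and $\delta:=d$.
3. Replace $g$ by $(I+\delta\underline Q)^kg$, and $\Delta$ by $\Delta-k\delta$.

When the loop ends, return $g$.

We number the individual Euler steps consecutively across blocks. Their sizes are $\delta_1,\delta_2,\dots$, and the iterates are $g_0:=f$ and $g_j:=(I+\delta_j\underline Q)g_{j-1}$.

**Theorem 6.** *Algorithm 1 stops after*
$$M\le\big\lceil\max\{t\|\underline Q\|/2,\ t^2\|\underline Q\|^2\|f\|_c/\epsilon\}\big\rceil$$
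*steps. The last block has at most $m$ steps, and every other block has exactly $m$. The output $g_M$ satisfies*
$$\|\underline T_tf-g_M\|\le\frac{\epsilon'}2,\qquad\text{where}\quad\epsilon':=\|\underline Q\|^2\sum_{j=1}^M\delta_j^2\|g_{j-1}\|_c\le\epsilon.$$

This contains Theorem 6 of Erreygers and De Bock (2017), where the error is bounded by $\epsilon'$. The factor $1/2$ comes from the usual local error estimate for Euler's method, and we claim no novelty for it. The local errors are summed by telescoping, as in their proof.

## 6. Conclusion

An imprecise continuous-time Markov chain fails to be ergodic, and its long Euler products fail to contract, for the same reason: some function has velocity zero at all of its maxima and minima without being constant. This gives the ergodicity theorem of Erreygers and De Bock (2017) in three short lemmas.

Superadditivity is used only in Proposition 2. Appendix B therefore also applies to $\lambda(S-I)$, for any mean operator $S$ and any $\lambda>0$, with step sizes in $(0,1/\lambda)$. Like the original proof, ours is qualitative: it does not say how far below one the coefficient of ergodicity lies.

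## Appendix A. Proofs for Section 2

**Proof of Proposition 2.** By R1 and R2, $\underline Q(f+\gamma)\ge\underline Qf$. Replacing $(f,\gamma)$ by $(f+\gamma,-\gamma)$ gives the reverse inequality, so $\underline Q(f+\gamma)=\underline Qf$. Together with R3, this shows that $I+\delta\underline Q$ satisfies P2.

Let $q:=\max_x|[\underline Q\mathbb I_x](x)|$. For every function $h\ge0$, R2–R4 give
$$[\underline Qh](x)\ge\sum_{y\in\mathcal X}h(y)[\underline Q\mathbb I_y](x)\ge-q\,h(x).\tag{3}$$
We apply this to $f-\min f$ and to $\max f-f$. Since $\underline Qf+\underline Q(-f)\le\underline Q0=0$, we obtain
$$-q\|f\|_v\le\underline Qf\le-\underline Q(-f)\le q\|f\|_v.$$
Hence $\|\underline Qf\|\le2q\|f\|_c\le2q\|f\|$, and so $\|\underline Q\|\le2q$. As $2\underline Q\mathbb I_x=\underline Q(2\mathbb I_x-1)$ and $\|2\mathbb I_x-1\|=1$, we in fact have $\|\underline Q\|=2q$. This proves the first inequality. The second follows from $\underline Qf-\underline Qg\ge\underline Q(f-g)\ge-\|\underline Q\|\,\|f-g\|$ and symmetry.

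Finally, let $f\le g$ and $0\le\delta$ with $\delta q\le1$. By R2 and Eqn. (3),
$$(I+\delta\underline Q)g-(I+\delta\underline Q)f\ge(g-f)+\delta\underline Q(g-f)\ge(1-\delta q)(g-f)\ge0,$$
which is P1. ∎

## Appendix B. Proofs for Section 4

We first show that a pinned function prevents all contraction.

**Lemma 7.** *If there is a pinned function, then $\underline Q$ is not ergodic and $\rho(\Phi(s))=1$ for every admissible $s$.*

**Proof.** Let $g$ be pinned, and let $F:=\{f\in\mathcal K:f=g\text{ on }E(g)\}$. We claim that $S:=I+\delta\underline Q$ maps $F$ into itself whenever $\delta\ge0$ and $\delta\|\underline Q\|\le2$.

Fix $f\in F$. Then $f$ vanishes where $g$ does, and $1-f$ vanishes where $1-g$ does. As $\mathcal X$ is finite, there is some $c>0$ such that $1-c(1-g)\le f\le cg$. By P1 and P2,
$$1-c(1-Sg)\le Sf\le c\,Sg.$$
Now $Sf\in\mathcal K$ by P3, and $Sg=g$ on $E(g)$ because $g$ is pinned. The upper bound thus forces $Sf=0$ where $g=0$, and the lower bound forces $Sf=1$ where $g=1$. This proves the claim.

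It follows that $\Phi(s)g\in F$ for every admissible $s$. Since $F$ is closed, Eqn. (2) also gives $\underline T_tg\in F$ for all $t\ge0$. Every function in $F$ takes both values $0$ and $1$. Therefore $\rho(\Phi(s))=1$, and $\underline T_tg$ does not converge to a constant. ∎

The next two lemmas both rely on the following fact from calculus.

> $(*)$ A differentiable function from an open interval to $[0,1]$ has derivative zero wherever it equals $0$ or $1$.

**Lemma 8.** *If there is no pinned function, then $\underline Q$ is ergodic.*

**Proof.** Suppose that $\rho(\underline T_1)=1$, and choose $f\in\mathcal K$ such that $g:=\underline T_1f$ takes both values $0$ and $1$. For $x\in E(g)$, the function $u\mapsto[\underline T_uf](x)$ maps $(0,\infty)$ into $[0,1]$ and equals $0$ or $1$ at $u=1$. Its derivative there is $[\underline Qg](x)$ by Eqn. (1), and this is zero by $(*)$. So $g$ is pinned, contrary to the assumption.

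Hence $\rho(\underline T_1)<1$. For any $f\in\mathcal L$, the semigroup property and P3 show that the intervals $[\min\underline T_tf,\max\underline T_tf]$ are nested. By P5, their lengths are at most $\rho(\underline T_1)^{\lfloor t\rfloor}\|f\|_v$, which tends to zero. Thus $\underline T_tf$ converges to a constant. ∎

**Lemma 9.** *If there is no pinned function, then $\rho(\Phi(s))<1$ for every admissible $s=(\delta_1,\dots,\delta_k)$ with $k\ge|\mathcal X|-1$.*

**Proof.** Suppose that $\rho(\Phi(s))=1$. Then we can choose $g_0\in\mathcal K$ such that the iterates $g_i:=(I+\delta_i\underline Q)g_{i-1}\in\mathcal K$ end in a function $g_k$ that takes both values $0$ and $1$.

Let $1\le i\le k$ and $x\in E(g_i)$. By Proposition 2 and P3, the function
$$u\mapsto g_{i-1}(x)+u\,[\underline Qg_{i-1}](x)$$
maps the open interval $\{u>0:u\|\underline Q\|<2\}$ into $[0,1]$. At $u=\delta_i$ it equals $g_i(x)\in\{0,1\}$, so its slope is zero by $(*)$. We have shown that
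$$\underline Qg_{i-1}=0\quad\text{and}\quad g_{i-1}=g_i\qquad\text{on }E(g_i).\tag{4}$$

Consequently, every $g_i$ takes both values $0$ and $1$, and
$$E(g_0)\supseteq E(g_1)\supseteq\dots\supseteq E(g_k).$$
These sets have between $2$ and $|\mathcal X|$ elements, so at most $|\mathcal X|-2$ of the $k$ inclusions are strict. As $k\ge|\mathcal X|-1$, we have $E(g_{i-1})=E(g_i)$ for some $i$. By Eqn. (4), $g_{i-1}$ is then pinned, contrary to the assumption. ∎

**Proof of Theorem 5.** By Lemma 7, each of the statements 1 and 4 implies statement 2. By Lemmas 8 and 9, statement 2 implies statements 1 and 3. Finally, statement 3 implies statement 4, because there are admissible sequences of every length. ∎

## Appendix C. Proofs for Section 5

**Proof of Theorem 6.** If $t$, $\|\underline Q\|$ or $\|f\|_c$ is zero, then $M=0$ and $\underline T_tf=f$, and there is nothing to prove. We assume that all three are positive and put
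$$h:=\min\{2/\|\underline Q\|,\ \epsilon/(t\|\underline Q\|^2\|f\|_c)\}.$$
In every block, $\delta\le d$, $k\delta\le\Delta$ and $1\le k\le\min\{m,\lceil\Delta/d\rceil\}$. Each step is therefore a mean operator, so $\|g\|_c$ never increases, by P3. It follows that $d\ge\min\{\Delta,h\}$ in every block, and that every step satisfies
$$\delta_j\|\underline Q\|^2\|g_{j-1}\|_c\le\epsilon/t.\tag{5}$$

*The number of steps.* We claim that a block of $k$ steps lowers the non-negative integer $\lceil\Delta/h\rceil$ by at least $k$. If the block leaves some time over, then $k=m$ and $\delta=d<\Delta$. Hence $\delta\ge h$, and $\Delta$ drops by at least $kh$. If the block leaves no time over, then the integer drops to zero, while
$$k\le\lceil\Delta/d\rceil\le\lceil\max\{1,\Delta/h\}\rceil=\lceil\Delta/h\rceil.$$
This proves the claim. The algorithm thus stops after $M\le\lceil t/h\rceil$ steps, which is the stated bound. Every block but the last leaves time over, and so has exactly $m$ steps.

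*The error.* Let $g\in\mathcal L$. By Proposition 2 and P3, $\|\underline Q\,\underline T_ug\|\le\|\underline Q\|\,\|g\|_c$ for all $u\ge0$. Eqn. (1) then gives $\|\underline T_ug-g\|\le u\|\underline Q\|\,\|g\|_c$, and therefore
$$\|\underline T_\delta g-(I+\delta\underline Q)g\|\le\int_0^\delta\|\underline Q\,\underline T_ug-\underline Qg\|\,\mathrm du\le\tfrac12\delta^2\|\underline Q\|^2\|g\|_c.\tag{6}$$

Let $t_j:=\delta_1+\dots+\delta_j\le t$ and $w_j:=\underline T_{t-t_j}g_j$. Then $w_0=\underline T_tf$. Also $w_M=g_M$, because the algorithm stops only when $t_M=t$ or $g_M$ is constant. By the semigroup property, P4 and Eqn. (6),
$$\|w_{j-1}-w_j\|\le\|\underline T_{\delta_j}g_{j-1}-g_j\|\le\tfrac12\delta_j^2\|\underline Q\|^2\|g_{j-1}\|_c.$$
Summing over $j$ gives $\|\underline T_tf-g_M\|\le\epsilon'/2$. Finally, Eqn. (5) gives $\epsilon'\le\epsilon\,t_M/t\le\epsilon$. ∎
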